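# Global Convergence of Dice and Slice Simulation Optimization at the Optimal High-Dimensional Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dice and Slice Simulation Optimization (DASSO) is meant for discrete problems in which almost no feasible solution is ever simulated. Its convergence theorem, however, requires the additive part of the prior to be phased out, gives no rate, and is proved by simulating every solution infinitely often. We strengthen that theorem in two ways. First, phasing out the prior is unnecessary once omitted posterior covariances are restored at the simulated solutions. Second, we determine how long convergence takes when the objective is drawn from DASSO's prior with $g$ groups of variables. Although there are $e^{\Theta(g)}$ solutions, the global optimum is identified permanently after $e^{(1+o(1))\Lambda}$ replications, where $\Lambda$ is explicit and of order $g^{2/3}$. For smaller budgets the rescaled optimality gap follows an explicit curve. No algorithm improves on the leading exponent or on the curve, even if it is given all main effects and noiseless output.

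**Keywords:** simulation; discrete simulation optimization; complete expected improvement; global convergence; sample complexity

## 1. Introduction

Discrete simulation optimization (DSO) seeks the best of finitely many system designs whose performance is observed with noise. The number of designs grows exponentially with the number of decision variables. In high dimension, therefore, a useful guarantee has to apply while most designs remain unvisited.

Avci et al. (2026) introduce DASSO for such problems. It models the objective as a sum of low-dimensional Gaussian Markov random fields (GMRFs) and an independent random effect, and it searches by complete expected improvement (CEI). Their Theorem EC.1 establishes almost sure convergence provided that the GMRF precision matrices are multiplied by a factor $\alpha_t\to\infty$. This removes the structure that makes the search effective, and the theorem does not bound the effort needed.

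Our contributions are as follows. Theorem 1 proves convergence for every objective without the factor $\alpha_t$, after an inexpensive correction to one variance formula. Theorem 2 shows that, under its own prior, DASSO finds the exact optimum among $n$ solutions with $\exp\{\Theta((\log n)^{2/3})\}=n^{o(1)}$ replications. It also gives the leading constant and the optimality gap along the way. Theorem 3 shows that both are the best possible. Theorem 1 allows estimated parameters and any rule for choosing the last group. Theorem 2 is an average-case result with known parameters and a fixed last group.

Section 2 discusses related work, Section 3 describes DASSO, Section 4 states the results, and Section 5 concludes. Proofs are collected in the e-companion.

## 2. Literature Review

Three lines of work bear on our results. The first fixes the problem and lets the budget grow. Salemi et al. (2019) prove convergence of CEI under a single GMRF prior, and Li and Song (2024) develop a projected algorithm for high dimension. Qin et al. (2017) and Chen and Ryzhov (2019) obtain optimal limiting allocations for rules of CEI type. These asymptotic analyses concern budgets that far exceed the number of solutions. Our proof of Theorem 1 adapts the argument of Salemi et al. (2019).

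The second line bounds the regret of expected improvement through the maximum information gain of Srinivas et al. (2010); see, e.g., Tran-The et al. (2022), Wang et al. (2025) and Wang et al. (2026). DASSO's random effect makes this gain grow linearly with the budget up to budget $n$, so such bounds do not identify the optimum in our regime. For additive priors, Wycoff (2025) examines the common practice of dropping posterior covariances between components. The same omission arises in Section 3.3.

The third line studies additive structure perturbed by independent effects. Aouali et al. (2023) and Nguyen et al. (2024) analyze bandits with mixed-effect priors. In biology this is the Rough Mount Fuji landscape, whose optimum Neidhart et al. (2014) study for equal additive effects. Our Proposition 1 combines two classical calculations: the level count of Bethe (1936) and the energy–entropy balance of Derrida (1981). We know of no earlier result that determines the budget needed to optimize such a prior, or shows that CEI attains it.

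## 3. Dice and Slice Simulation Optimization

The goal is to minimize $y(x)$ over $\mathcal X=\mathcal X^{(1)}\times\cdots\times\mathcal X^{(g)}$, where $n^{(\rho)}=|\mathcal X^{(\rho)}|\ge2$ and $n=|\mathcal X|$. A replication at $x$ returns $y(x)$ plus mean-zero noise of variance $\sigma^2(x)$. The noises are independent, and identically distributed at each $x$. Two solutions are *neighbors* if they differ in exactly one group.

### 3.1. The Prior

With group $g$ designated as last, the dice stage uses the prior

$$y(x)=A(x)+W(x),\qquad A(x)=\beta_0+\sum_{\rho<g}\theta_\rho(x^{(\rho)}).\tag{1}$$

The vectors $\theta_\rho\sim\mathrm N(0,[Q^{(\rho)}]^{-1})$ and the variables $W(x)\sim\mathrm N(0,\tau^2)$, $\tau>0$, are mutually independent. This is prior (4) of Avci et al. (2026), with $\tau^2=\sigma_g^2$. We call $\theta_\rho(a)-\theta_\rho(b)$, $a\ne b$, a *contrast*.

At the start of iteration $t$, let $\mathcal D_t$ and $\mathcal U_t$ be the simulated and unsimulated solutions. Write $r_t(x)$, $\bar Y_t(x)$ and $m_t(x)$ for the replication count, sample mean and posterior mean. Write $\mathrm{Var}_t$ and $\mathrm{sd}_t$ for posterior variance and standard deviation. The *incumbent* $\tilde x_t$ minimizes $\bar Y_t$ over $\mathcal D_t$. With $Z$ standard normal, let $\Psi(\mu,s)=\mathrm E(\mu+sZ)^+$. The CEI of $x$ is

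$$\Psi\big(m_t(\tilde x_t)-m_t(x),\,s_t(x)\big),\qquad s_t(x)=\mathrm{sd}_t\big(y(\tilde x_t)-y(x)\big).\tag{2}$$

### 3.2. The Algorithm

After simulating an initial design, DASSO repeats the following steps.

1. Choose the last group.
2. *Dice.* Let the *winner* $\acute x_t$ maximize CEI over $(\mathcal D_t\setminus\{\tilde x_t\})\cup\mathcal S_t$. Here $\mathcal S_t\subseteq\mathcal U_t$ is nonempty whenever $\mathcal U_t$ is. The *slice* consists of the solutions that agree with $\acute x_t$ outside the last group.
3. Simulate $\tilde x_t$. If the slice has no simulated member, simulate a nonempty subset of it.
4. *Slice.* Simulate the slice's sample-best solution and the other member with the largest CEI relative to it, computed under a GMRF prior on the slice. Do this at least once and finitely many times.

The original algorithm has $\mathcal S_t=\mathcal U_t$. Smaller sets accommodate pruning and heuristic search. We also permit, but do not require, Step 3 to simulate the winner.

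### 3.3. Intermezzo

Corollary 1 of Avci et al. (2026) adds the posterior covariance matrices of the terms in (1). This replaces $s_t$ by $\breve s_t$, where

$$\breve s_t(x)^2=\sum_{\rho<g}\mathrm{Var}_t\big(\theta_\rho(\tilde x_t^{(\rho)})-\theta_\rho(x^{(\rho)})\big)+\mathrm{Var}_t\big(W(\tilde x_t)-W(x)\big).\tag{3}$$

The terms are dependent under the posterior, so (3) is only an approximation. For instance, if the sum of two independent standard normals is observed exactly, each retains variance $1/2$ while the sum has variance zero. The factor $\alpha_t$ serves to remove this leftover variance. We refer to (2) as the *exact* formula and to (3) as the *additive* formula.

## 4. Convergence of DASSO

### 4.1. A Fixed Problem

**Assumption 1.** *For all $x$, $y(x)$ is finite and $0<\sigma^2(x)<\infty$. The prior covariances are fixed for each choice of last group. Prior means are fixed or re-estimated by generalized least squares. Noise variances are known or estimated by sample variances, with a zero estimate replaced by a positive constant.*

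**Theorem 1.** *Let Assumption 1 hold. Suppose the dice stage uses the exact formula on $\mathcal D_t$ and either formula on $\mathcal U_t$. Then, for any rules for choosing the last group and $\mathcal S_t$, with probability one $\tilde x_t$ is a global optimum for all sufficiently large $t$.*

### 4.2. The High-Dimensional Setting

A worst-case objective can hide its optimum anywhere, which forces a budget of order $n$. We therefore turn to the objectives that DASSO's prior describes, and let $g\to\infty$. The constant $M$ below is arbitrary but does not depend on $g$.

**Assumption 2.** *The last group is fixed, and $y$ is drawn from (1) with $\tau$ fixed. Each $n^{(\rho)}\le M$, and the eigenvalues of each $Q^{(\rho)}$ lie in $[1/M,M]$. The noise is normal and independent of $(\theta,W)$, with $0<\sigma^2(x)\le M$.*

Let $p_\rho$ be the density at $0^+$ of the difference between the two smallest entries of $\theta_\rho$. Define

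$$\Lambda=\Big[\frac{\pi^4\tau^2}{72}\Big(\sum_{\rho<g}p_\rho\Big)^2\Big]^{1/3},\qquad B=\tau\sqrt{2\Lambda},\qquad \eta(\kappa)=\frac{\kappa^2}{4}-\sqrt\kappa .$$

The function $\eta$ decreases on $[0,1]$ to $\eta(1)=-3/4$ and increases afterward. Let $A^*=\min A$, let $x^*$ be the almost surely unique minimizer of $y$, and set

$$\kappa(x)=2\sqrt{(A(x)-A^*)/B},\qquad \mathcal L(\kappa)=\{x:\kappa(x)\le\kappa\},\qquad V(x)=\frac{y(x)-A^*}{B}.$$

"With high probability" (w.h.p.) means with probability tending to one as $g\to\infty$.

**Proposition 1.** *Under Assumption 2, $\Lambda=\Theta(g^{2/3})$. For fixed $\kappa,\gamma>0$:*

*(a) $\log|\mathcal L(\kappa)|=(\kappa+o_P(1))\Lambda$.*

*(b) W.h.p., $\min_{\mathcal L(\kappa)}V\le\eta(\min\{\kappa,1\})+\gamma$.*

*(c) W.h.p., $V(x)\ge\min\{\eta(\kappa(x)),0\}-\gamma$ for all $x$.*

*Consequently, $V(x^*)\to-3/4$ and $\kappa(x^*)\to1$ in probability.*

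Thus the optimum is not the solution with the best main effects. Its rank by main effects is about $e^\Lambda$.

### 4.3. The Optimal Budget

**Assumption 3.** *The dice stage uses the true parameters, and the following hold.*

*(i) The initial design and each iteration use at most $g^M$ replications.*

*(ii) A winner with fewer than $g^{14}$ replications is simulated in the iteration that it wins.*

*(iii) At least one of these conditions is met:*

- *(E) The exact formula is used and $\mathcal S_t=\mathcal U_t$.*
- *(A) After the initial design, every contrast has posterior standard deviation at most $g^{-8}$. The set $\mathcal S_t$ contains a minimizer of $m_t$ over $\mathcal U_t$. Either formula may be used at any solution.*

Part (ii) holds for any replication sizes if Step 3 simulates the winner. It also holds without that addition if the initial design is a union of slices, Step 3 simulates each new slice in full, and first visits use $g^{14}$ replications.

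Condition (E) asks nothing more of the initial design. For (A), it is enough to simulate $\lceil2(\tau^2+M)g^{16}\rceil$ solutions, no two of them neighbors, together with all their neighbors; see Lemma EC.2(b). Hence, with suitable inputs of polynomial size, Assumption 3 covers the original steps of DASSO with the original formula (3) and no factor $\alpha_t$. We have not optimized the powers of $g$.

Let $\hat x_t$ minimize the posterior mean $m_t$ over $\mathcal D_t$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, fix $\kappa>0$, and put $T=\lceil e^{\kappa\Lambda}\rceil$.*

*(a) If $\kappa\le1$, then in probability*

$$\frac{y(\hat x_T)-y(x^*)}{B}\to\frac34+\frac{\kappa^2}{4}-\sqrt\kappa .$$

*(b) If $\kappa>1$, then*

$$\mathrm P\{\hat x_t=x^*\text{ for all }t\ge T\}\to1 .$$

*Moreover, the fraction of the first $T$ iterations with $\tilde x_t\ne x^*$ tends to zero in probability.*

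By Assumption 3(i), these $T$ iterations use $e^{(\kappa+o(1))\Lambda}$ replications. No method does better with that budget.

**Theorem 3.** *Let Assumption 2 hold and fix $\kappa\in(0,1]$. Consider any adaptive, possibly randomized procedure that evaluates at most $e^{(\kappa+o(1))\Lambda}$ solutions and returns $\hat x$. It may know $A$ and observe $y$ without noise. For every $\gamma>0$, w.h.p.*

$$\frac{y(\hat x)-y(x^*)}{B}\ge\frac34+\frac{\kappa^2}{4}-\sqrt\kappa-\gamma .$$

*In particular, $\mathrm P\{\hat x=x^*\}\to0$ if $\kappa<1$.*

As an example, suppose each group has two values whose contrast has standard deviation $\sigma_\theta$. Then $p_\rho=\sqrt{2/\pi}/\sigma_\theta$. There are $2^g$ solutions, and the threshold budget is

$$\exp\Big\{(1+o(1))\,\pi\Big(\frac{g\tau}{6\sigma_\theta}\Big)^{2/3}\Big\}.$$

### 4.4. Computational Efficiency

Let $\Sigma$ be the prior covariance on $\mathcal D_t$, and let $\Sigma^\epsilon$ be the noise covariance of the sample means. The exact posterior covariance on $\mathcal D_t$ is

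$$\Sigma^\epsilon-\Sigma^\epsilon(\Sigma+\Sigma^\epsilon)^{-1}\Sigma^\epsilon .$$

DASSO already computes this inverse. Theorem 1 allows (3) on $\mathcal U_t$, so the Pareto pruning of unsimulated solutions in Avci et al. (2026) is unaffected.

Under (A), at most $1+Mg|\mathcal D_t|$ unsimulated candidates are needed. On $\mathcal U_t$, $m_t$ equals the posterior mean $\hat A_t$ of $A$, and a minimizer $a$ of $\hat A_t$ can be found group by group. Take as $\mathcal S_t$ the unsimulated solutions among $a$ and the neighbors of $\mathcal D_t$. To see that this suffices, start at a minimizer over $\mathcal U_t$ and switch one group at a time to its value in $a$. Stop at $a$ or just before entering $\mathcal D_t$. No switch increases $\hat A_t$.

## 5. Conclusion

DASSO converges without giving up its prior. Under that prior it is optimal to first order, both in the logarithm of the budget needed to find the optimum and in the optimality gap at smaller budgets. Extending Theorem 2 to estimated parameters and a rotating last group remains open. Its statements are asymptotic in $g$, and we have not assessed their accuracy for moderate $g$.

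# Electronic Companion

Under Assumption 2 we take $\beta_0=0$ and $g$ large. Positive constants $c,C$ do not depend on $g$ and may change between occurrences. The $\sigma$-field $\mathcal F_t$ contains the algorithm's random seed and all outputs obtained before iteration $t$.

The *record* of $x$ is $W(x)$ together with the infinite noise sequence at $x$. Records are mutually independent and independent of $\theta$ and the seed. Hence, when a solution is first selected, its record still has its original law given $\theta$, the seed, and the full records of the solutions simulated earlier.

## EC.1. Useful Lemmas

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h=\phi/\Phi$. By the standard Mills ratio bounds, $h$ is decreasing, $h(z)\le1+|z|$, and $h(z)\ge1/2$ for $z\le0$.

**Lemma EC.1.** *The function $\Psi$ is increasing in each argument. For $s>0$:*

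*(a) $\mu^+\le\Psi(\mu,s)\le\mu^++s$ and $\Psi(\mu,s)\ge s\Phi(-|\mu|/s-1)$. If $\mu\le0$, then $\Psi(\mu,s)\le se^{-\mu^2/(2s^2)}$.*

*(b) If $\Psi(\mu',s')\le\Psi(\mu,s)$, then $\mu-\mu'\ge h(\mu/s)(s'-s)$.*

*Proof.* Part (a) follows from the definition and from $\Psi=\mu\Phi(\mu/s)+s\phi(\mu/s)$. The function $\Psi$ is convex with gradient $(\Phi(\mu/s),\phi(\mu/s))$, so it lies above its tangent plane, which gives (b). Doumont et al. (2026) use the same convexity for computation. □

**Lemma EC.2.** *Under Assumption 2 the posterior is normal. Its covariance depends only on the replication counts and decreases as they grow. Put $\omega_t(x)=\sigma^2(x)/(\sigma^2(x)+r_t(x)\tau^2)$ and $\tilde\omega=\omega_t(\tilde x_t)$.*

*(a) Given $\theta$ and $\mathcal F_t$, the $y(x)$ are independent, with means $\omega_tA+(1-\omega_t)\bar Y_t$ and variances $\omega_t\tau^2$. Hence $m_t=\omega_t\hat A_t+(1-\omega_t)\bar Y_t$, and for $x\in\mathcal U_t$,*

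$$s_t(x)^2=\tau^2(1+\tilde\omega)+\mathrm{Var}_t\big(A(x)-\tilde\omega A(\tilde x_t)\big).\tag{EC.1}$$

*(b) $\mathrm{Var}_t\,y(x)\le M/r_t(x)$. The average of $A$ over $\mathcal D_t$ has posterior variance at most $(\tau^2+M)/|\mathcal D_t|$. If $\mathcal D_t$ contains $J$ pairs of neighbors that differ by the values $a,b$ of group $\rho<g$, then that contrast has posterior variance at most $2(\tau^2+M)/J$.*

*(c) If every contrast has $\mathrm{sd}_t\le\zeta$, then $|\breve s_t-s_t|\le2g\zeta$.*

*Proof.* Adaptive selection does not alter the likelihood, so the fixed-design normal formulas apply. They give the opening claims and (a).

For a fixed design, the posterior variance is at most the mean squared error of any estimator. For (b), use respectively the sample mean, the average of the sample means, and the average difference over the $J$ pairs, which are disjoint.

For (c), $\mathrm{sd}_t(W(\tilde x_t)-W(x))$ is within $\sqrt g\,\zeta$ of $\breve s_t(x)$ and within $g\zeta$ of $s_t(x)$. □

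**Lemma EC.3.** *For $0<\delta\le1$, all running means of an i.i.d. $\mathrm N(0,\sigma^2)$ sequence with $0<\sigma^2\le M$ are at most $\delta$ with probability at least $c\delta$.*

*Proof.* Let $S_k$ be the sum of the $k$ terms after the first. The process $\exp\{2\delta(S_k-k\delta)/\sigma^2\}$ is a martingale, so $\mathrm P\{\sup_k(S_k-k\delta)\ge\sigma\}\le e^{-2\delta/\sigma}$. If this event fails and the first term is at most $-\sigma$, the conclusion holds. This has probability at least $\Phi(-1)(1-e^{-2\delta/\sqrt M})$. □

## EC.2. Proofs

**Proof of Theorem 1.** Fix a sample path on which the running mean and sample variance of each solution's output sequence converge to their true values. Let $\mathcal I$ be the set of solutions simulated infinitely often, and suppose $\mathcal I\ne\mathcal X$. Eventually only members of $\mathcal I$ are simulated. The sample means then converge, and $\Sigma^\epsilon$ converges to a diagonal matrix whose diagonal vanishes exactly on $\mathcal I$.

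There are finitely many dice and slice models, each with a positive definite prior covariance. In each, the estimated prior mean and the posterior moments are continuous in the sample means and in $\Sigma^\epsilon\succeq0$, so they converge. The limiting posterior at $x\in\mathcal I$ is the point mass at $y(x)$. At $x\notin\mathcal I$ it has positive variance.

In both stages the reference solution is simulated, so it eventually belongs to $\mathcal I$. It also has the smallest sample mean among the solutions being compared. Therefore the exact CEI tends to zero on $\mathcal I$ and stays bounded away from zero off $\mathcal I$. The latter also holds for the additive formula on $\mathcal U_t$, where $\breve s_t\ge\tau$.

The dice stage eventually always has a candidate outside $\mathcal I$: a member of $\mathcal S_t$ if $\mathcal U_t\neq\emptyset$, and a member of $\mathcal D_t$ otherwise. So eventually every winner lies outside $\mathcal I$, and every chosen slice has a member outside $\mathcal I$. The slice stage then eventually selects and simulates such a member, a contradiction. Thus $\mathcal I=\mathcal X$, all sample means converge to $y$, and the result follows because $\mathcal X$ is finite. □

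**Proof of Proposition 1.** Let $d_1\le d_2$ be the distances from the smallest entry of $\theta_\rho$ to the next two, with $d_2=\infty$ if $n^{(\rho)}=2$. The density $f_\rho$ of $d_1$ is a finite sum of integrals of a nonsingular normal density. It is uniformly bounded, positive at $0^+$, and jointly continuous in its argument and $Q^{(\rho)}$. The admissible matrices form a compact set, so $c\le p_\rho\le C$ and $\Lambda=\Theta(g^{2/3})$. Two distinct contrasts have a bounded joint density, so $\mathrm P\{d_2\le w\}\le Cw^2$.

(a) Let $\xi_\rho=\log\sum_ae^{-\lambda(\theta_\rho(a)-\min\theta_\rho)}\in[0,\log M]$. Then

$$0\le\xi_\rho-\log(1+e^{-\lambda d_1})\le Me^{-\lambda d_2}.$$

Hence, uniformly in $\rho$ as $\lambda\to\infty$,

$$\mathrm E\,\xi_\rho=\frac1\lambda\int_0^\infty\log(1+e^{-w})f_\rho(w/\lambda)\,dw+O(\lambda^{-2})=\frac{\pi^2p_\rho+o(1)}{12\lambda}.$$

Put $v(x)=\kappa(x)^2/4$ and $\mathcal Z(\ell)=\sum_xe^{-\ell\Lambda v(x)}$ for fixed $\ell>0$. Then $\log\mathcal Z(\ell)=\log n^{(g)}+\sum_{\rho<g}\xi_\rho$ with $\lambda=\ell\Lambda/B\to\infty$. The variance of this sum is at most $\log M$ times its mean. The definitions give $\pi^2B\sum_\rho p_\rho/12=\Lambda^2$, so

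$$\log\mathcal Z(\ell)=(1/\ell+o_P(1))\Lambda.\tag{EC.2}$$

The upper bound in (a) follows from $|\mathcal L(\kappa)|\le\mathcal Z(\ell)e^{\ell\Lambda\kappa^2/4}$ with $\ell=2/\kappa$.

For the lower bound, give $x$ mass $e^{-\ell\Lambda v(x)}/\mathcal Z(\ell)$. The mass of $\{v>\ell^{-2}+\gamma\}$ is at most $e^{-\delta\Lambda(\ell^{-2}+\gamma)}\mathcal Z(\ell-\delta)/\mathcal Z(\ell)$. By (EC.2), this tends to zero for small fixed $\delta>0$. The set $\{v<\ell^{-2}-\gamma\}$ is handled in the same way with $\ell+\delta$. So w.h.p.

$$|\{x:|v(x)-\ell^{-2}|\le\gamma\}|\ge\tfrac12\mathcal Z(\ell)e^{\ell\Lambda(\ell^{-2}-\gamma)}=e^{(2/\ell-\ell\gamma+o_P(1))\Lambda}.$$

Choose $\ell^{-2}=\kappa^2/4-\gamma$ and let $\gamma\downarrow0$.

(b) The variables $W(x)$ are i.i.d. normal and independent of $A$. By (a), $\min_{\mathcal L(\kappa)}W=-B(\sqrt\kappa+o_P(1))$. Apply this at $\min\{\kappa,1\}$ and use $V=v+W/B$.

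(c) Take a fixed grid $0=\kappa_0<\dots<\kappa_j=3$. For $\kappa(x)\in[\kappa_i,\kappa_{i+1}]$ we have $V(x)\ge\kappa_i^2/4-\sqrt{\kappa_{i+1}}-o_P(1)$, uniformly in $x$. A fine grid gives the claim on $\mathcal L(3)$.

Outside $\mathcal L(3)$ we have $v>2$, so $v^2\ge v+2$. Given $A$, the probability that some such $x$ has $V(x)\le0$ is at most

$$\sum_{x\notin\mathcal L(3)}e^{-\Lambda v(x)^2}\le e^{-2\Lambda}\mathcal Z(1),$$

which tends to zero in probability. The last assertion follows from (b), (c) and the uniqueness of the minimizer of $\eta$. □

**Proof of Theorem 3.** Count $\hat x$ as one more evaluation. Given $A$, the values of $W$ at successive distinct evaluated solutions are i.i.d. $\mathrm N(0,\tau^2)$. A union bound gives $W(\hat x)\ge-B(\sqrt\kappa+\gamma/2)$ w.h.p.

If $\kappa(\hat x)\ge\kappa$, this implies $V(\hat x)\ge\eta(\kappa)-\gamma/2$. If $\kappa(\hat x)<\kappa$, Proposition 1(c) gives the same bound, because $\eta$ is nonpositive and decreasing on $[0,1]$. Finally, $V(x^*)\to-3/4$. □

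## EC.3. Convergence at the Optimal Budget

This section proves Theorem 2. We show that DASSO does not stall on near ties, that it learns the main effects, and that it then covers the sets $\mathcal L(\kappa)$ in order.

Set $R=g^{14}$ and $H=\lfloor\exp(g^{3/4})\rfloor$. For $t\le H+1$ we have $|\mathcal D_t|\le g^Mt<n$, so $\mathcal S_t\neq\emptyset$. Let $\bar s_t$ be the standard deviation that the dice stage actually uses. Then $\bar s_t\ge\tau$ on $\mathcal U_t$, and by Lemma EC.2(c),

$$|\bar s_t-s_t|\le2g^{-7}.\tag{EC.3}$$

Let $\hat\theta_t$ and $\Gamma_t$ be the posterior mean and covariance of the stacked vector $\theta$. For a suitable constant $C_0$, the following hold w.h.p. for all $x$ and all $t\le H+1$.

- **(G1)** All entries of $\theta$ and $\hat\theta_t$ are at most $\log g$ in absolute value, and $|W(x)|\le C_0\sqrt g$.
- **(G2)** For $r\le e^g$, the mean of the first $r$ outputs at $x$ is within $g/\sqrt r$ of $y(x)$.
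- **(G3)** Each of $y(x)$, $A(x)$ and the contrasts is within $g$ posterior standard deviations of its posterior mean.

For $\hat\theta_t$, apply Doob's inequality to the exponential of each martingale entry. The failure probability per entry is at most $2e^{-(\log g)^2/(2M)}$. The other statements are normal tail bounds with a union over $Mg$ entries of $\theta$ or over $e^{O(g)}$ cases.

Deterministic deductions below are made on these events. Probabilities are never conditioned on them. By Lemma EC.2(a), they imply $|y|,|m_t|\le2g\log g$.

### EC.3.1. Near Ties

**Lemma EC.4.** *W.h.p., for every $t\le H$ with $r_t(\tilde x_t)\ge R$, every other $x\in\mathcal D_t$ satisfies $|y(x)-y(\tilde x_t)|>g^{-5}$.*

*Proof.* Put $\delta=g^{-1/2}$. For $b\in\delta\mathbb Z$ with $|b|\le3g\log g$, let

$$\mathcal X_b=\{x:y(x)\le b,\ A(x)\le b+C_0\sqrt g\}.$$

Condition on $\theta$, the seed, the set $\mathcal X_b$, and all records outside it. The records in $\mathcal X_b$ remain independent. Each $W(x)$ is normal, truncated above at $b-A(x)\ge-C_0\sqrt g$. Since $(\log\Phi)'(z)=h(z)\le1+|z|$ and $h$ is decreasing, $y(x)$ has density at most $C\sqrt g$, and

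$$\mathrm P\{y(x)\le b-3\delta\}\ge e^{-C\sqrt g\,\delta}\ge c.$$

Call $x\in\mathcal X_b$ *deep* if all its running sample means are at most $b-2\delta$. By Lemma EC.3, this has probability at least $c\delta$.

List the members of $\mathcal X_b$ in order of first simulation. The identity of each is determined by the conditioning and the records of its predecessors. Therefore:

- With probability at most $e^{-c\sqrt g}$, the list reaches length $g$ and none of its first $g$ members is deep.
- With probability at most $Cg^2\sqrt g\,g^{-5}$, two of its first $g$ members have values within $g^{-5}$.

There are $O(g^{3/2}\log g)$ values of $b$, so w.h.p. neither event occurs for any $b$.

Suppose the lemma fails for $t$ and $x$. Let $b$ be the smallest grid point at or above $y(\tilde x_t)+g^{-5}$. By (G1), both $x$ and $\tilde x_t$ lie in $\mathcal X_b$. By (G2), $\bar Y_t(\tilde x_t)\ge y(\tilde x_t)-g^{-6}>b-2\delta$. The incumbent has the smallest sample mean, so no simulated member of $\mathcal X_b$ is deep. Hence fewer than $g$ members have been simulated, and $x$ and $\tilde x_t$ are among the first $g$. This is a contradiction. □

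Call iteration $t$ *fresh* if $\acute x_t\in\mathcal U_t$, and let $k(t)$ count the fresh iterations up to $t$. Fresh winners are simulated by Assumption 3(ii), so they are distinct.

**Lemma EC.5.** *W.h.p., for every $t\le H$, we have $\min\{r_t(\tilde x_t),r_t(\acute x_t)\}<R$ and*

$$t\le R|\mathcal D_{t+1}|\le RM\big(g^M+k(t)\big).$$

*Proof.* Suppose both counts are at least $R$. From $\bar Y_t(\tilde x_t)\le\bar Y_t(\acute x_t)$ and (G2), $y(\acute x_t)\ge y(\tilde x_t)-2g^{-6}$. Lemma EC.4 then forces $y(\acute x_t)>y(\tilde x_t)+g^{-5}$.

By Lemma EC.2(b), (G3) and (EC.3), $m_t(\acute x_t)-m_t(\tilde x_t)\ge g^{-5}/2$ and $\bar s_t(\acute x_t)\le Cg^{-7}$. By Lemma EC.1(a), the winner's CEI is at most $e^{-cg^4}$, whereas every member of $\mathcal S_t$ has CEI at least $e^{-Cg^2\log^2g}$. This is impossible.

Each iteration therefore simulates a solution that has fewer than $R$ replications, which can happen at most $R$ times per solution. For the last inequality, only a fresh iteration visits a new slice, and a slice has at most $M$ members. □

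### EC.3.2. Learning the Main Effects

Put $K=\lceil\exp(g^{3/5})\rceil$ and $t_0=K^3$, so that $t_0=e^{o(\Lambda)}$.

**Lemma EC.6.** *W.h.p., every contrast has $\mathrm{sd}_t\le g^{-3}$ for all $t\ge t_0$.*

*Proof.* This is immediate under (A), so assume (E). We write $\varepsilon$ for nonnegative quantities bounded uniformly by $\exp(-cg^{3/5})$.

*Step 1: A block in which the posterior of $\theta$ barely moves.* Let $\nu_j$ be the first iteration preceded by $jK$ fresh iterations, capped at $H$. These are stopping times, and $\nu_K\le t_0$ w.h.p. by Lemma EC.5. We have

$$\mathrm E\|\hat\theta_{\nu_{j+1}}-\hat\theta_{\nu_j}\|^2=\mathrm E\,\mathrm{tr}(\Gamma_{\nu_j}-\Gamma_{\nu_{j+1}}),$$

and these terms sum to at most $M^2g$. Choose a deterministic $j<K$ whose term is at most $M^2g/K$, and write $\nu=\nu_j$, $\nu'=\nu_{j+1}$. By the inequalities of Markov and Doob, w.h.p.

$$\mathrm{tr}(\Gamma_\nu-\Gamma_{\nu'})\le\varepsilon,\qquad\max_{\nu\le t\le\nu'}\|\hat\theta_t-\hat\theta_\nu\|\le\varepsilon.$$

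Put $\hat A=\hat A_{\nu'}$ and $\mathcal D=\mathcal D_{\nu'}$. Then $|\hat A_t-\hat A|\le\varepsilon$ throughout the block $[\nu,\nu')$, which contains $K$ fresh iterations.

Suppose $x$ is simulated at iteration $t$ of the block. Write $A(x)=e_x^\top\theta$, where $\|e_x\|^2\le g$, and let $\omega=\omega_t(x)$. By Lemma EC.2(a), one further replication at $x$ reduces $\mathrm{tr}\,\Gamma_t$ by

$$\frac{\omega^2\|\Gamma_te_x\|^2}{\omega^2e_x^\top\Gamma_te_x+\omega\tau^2+\sigma^2(x)}\ge\frac{\omega^2\|\Gamma_te_x\|^2}{Cg}.$$

The whole iteration reduces it by at least as much. Since $e_x^\top\Gamma_te_x\le\sqrt g\|\Gamma_te_x\|$, it follows that

$$\omega_t(x)\,\mathrm{sd}_tA(x)\le\varepsilon.\tag{EC.4}$$

*Step 2: Comparing a fresh winner with unsimulated solutions.* Let $x$ win a fresh iteration $t$ of the block, and put $\mu_t=m_t(\tilde x_t)-m_t(x)$. Applying (EC.4) to $x$ and $\tilde x_t$ gives $\mathrm{sd}_t(A(x)-\tilde\omega A(\tilde x_t))\le\varepsilon$.

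By (EC.1), $s_t(x)\le2\tau$ and $s_t(x')\ge s_t(x)-\varepsilon$ for every $x'\in\mathcal U_t$. If $\mathrm{sd}_t(A(x')-A(x))>g^{-3}$, then moreover $s_t(x')\ge s_t(x)+cg^{-6}$. Since $|\mu_t|\le4g\log g$, Lemma EC.1(b) yields, for $x'\in\mathcal U_t$,

$$\hat A(x')\ge\hat A(x)-\varepsilon,\tag{EC.5}$$

$$\hat A(x')>\hat A(x)\quad\text{if }\mu_t\le0\text{ and }\mathrm{sd}_t(A(x')-A(x))>g^{-3}.\tag{EC.6}$$

*Step 3: The condition $\mu_t\le0$ holds after the block's first $g$ fresh iterations.* On $\mathcal D_t$ we have $\omega_t\le\omega_*:=M/(M+\tau^2)<1$. By Lemma EC.3, each fresh winner $x$ has conditional probability at least $c$ that all its running sample means are below $A(x)-3\tau/(1-\omega_*)$. So w.h.p. one of the block's first $g$ fresh winners, say $x^\circ$, has this property. By (EC.4) and (G3) at the time of its selection, $|A(x^\circ)-\hat A(x^\circ)|\le\varepsilon$.

Let $x$ win a later fresh iteration $t$ of the block. It was unsimulated when $x^\circ$ won, so (EC.5) gives $\hat A(x^\circ)\le\hat A(x)+\varepsilon$. By Lemma EC.2(a),

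$$m_t(x^\circ)\le m_t(x)-3\tau+\varepsilon.$$

If $x^\circ=\tilde x_t$, then $\mu_t<0$. Otherwise, $\mu_t>0$ would give $x^\circ$ a CEI of at least $\mu_t+3\tau-\varepsilon$. The winner's CEI would be at most $\mu_t+2\tau$, which is impossible.

*Step 4: Counting.* Call a contrast *open* if its posterior standard deviation at time $\nu'$, and hence at all earlier times, exceeds $g^{-3}$. By Lemma EC.2(b), $\mathcal D$ contains at most $Cg^6$ neighbor pairs across each open contrast. So at most $Cg^7$ members of $\mathcal D$ have a neighbor in $\mathcal D$ across an open contrast. Remove these from the block's fresh winners, and also remove the first $g$. At least $K/2$ winners remain.

Let $a$ minimize $\hat A$, and put $u=\min_{x'\notin\mathcal D}\hat A(x')-\hat A(a)$. Take a remaining winner $x$ and a group $\rho<g$ in which it differs from $a$. Switching that group to $a^{(\rho)}$ does not increase $\hat A$. If the contrast were open, the resulting neighbor would lie outside $\mathcal D$ and violate (EC.6). So it is not open, and by (G3) it is within $g^{-2}$ of its posterior mean, which is nonnegative. Summing and using (EC.5),

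$$\sum_{\rho<g}|\theta_\rho(x^{(\rho)})-\theta_\rho(a^{(\rho)})|\le\hat A(x)-\hat A(a)+g^{-1}\le u+1.$$

Whatever $a$ is, the number of solutions for which this sum is at most $u+1$ does not exceed

$$Me^{\sqrt g(u+1)}\prod_{\rho<g}\Big(1+\sum_{b\ne b'}e^{-\sqrt g\,|\theta_\rho(b)-\theta_\rho(b')|}\Big).$$

Contrasts have bounded densities, so the product has mean at most $(1+C/\sqrt g)^g$. By Markov's inequality it is $e^{O(\sqrt g)}$ w.h.p. Comparison with $K/2$ gives $u\ge g^{1/10}-C$.

By (G1), one switch changes $\hat A$ by at most $2\log g$. So $\mathcal D$ contains every solution that differs from $a$ in at most $q=\lfloor\log^2g\rfloor$ groups. Each contrast therefore has at least $2^{q-1}>Cg^6$ neighbor pairs in $\mathcal D$, and none is open. □

**Lemma EC.7.** *For fixed $0<\kappa'<\kappa$, w.h.p. $\mathcal L(\kappa')\subseteq\mathcal D_t$ for all $t\ge e^{\kappa\Lambda}$.*

*Proof.* Let $x$ win a fresh iteration $t\in[t_0,H]$, and let $x'\in\mathcal S_t$ minimize $\hat A_t$ over $\mathcal U_t$. By Lemma EC.6, (EC.1) and (EC.3), $|\bar s_t(x)-\bar s_t(x')|\le2g^{-2}$. Lemma EC.1(b) gives $\hat A_t(x)\le\hat A_t(x')+C(\log g)/g$. By (G3), every difference of two values of $A$ is within $1/g$ of its posterior mean. Thus

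$$A(x)\le\min_{\mathcal U_t}A+1.$$

Let $T=\lceil e^{\kappa\Lambda}\rceil$ and suppose $\mathcal L(\kappa')\not\subseteq\mathcal D_T$. Then every fresh winner in $[t_0,T)$ lies in $\mathcal L((\kappa+\kappa')/2)$. By Proposition 1(a),

$$k(T-1)\le t_0+e^{((\kappa+\kappa')/2+o_P(1))\Lambda},$$

which w.h.p. contradicts Lemma EC.5. □

### EC.3.3. Proof of Theorem 2

Fix $0<\kappa'<\kappa''<\kappa$, and put $T'=\lceil e^{\kappa''\Lambda}\rceil$ and $\eta'=\eta(\min\{\kappa',1\})<0$. Fix $0<\gamma<-\eta'$. Statements about the run hold w.h.p., with errors uniform in $t$.

The minimizer of $y$ over $\mathcal L(\kappa')$ is simulated before iteration $T'$, by Lemma EC.7. It is determined independently of the noise, so the supremum of its running noise means is $O_P(1)$. By Proposition 1(b),

$$\bar Y_t(\tilde x_t)\le A^*+B(\eta'+o_P(1)),\qquad T'\le t\le T.\tag{EC.7}$$

Call $x$ *lucky* if one of its running sample means is at most $A(x)-\gamma B$. A newly simulated solution is lucky with conditional probability at most

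$$e^{-\gamma^2B^2/(8\tau^2)}+\sum_{r\ge1}e^{-r\gamma^2B^2/(8M)}\le e^{-c\Lambda}.$$

Let $\mathcal B$ consist of $\mathcal L(\kappa')$ and the lucky members of $\mathcal D_{T+1}$. Markov's inequality and Proposition 1(a) give $|\mathcal B|\le Te^{-c\Lambda}$.

Call $t\in[T',T]$ *regular* if neither its incumbent nor its winner is a member of $\mathcal B$ with fewer than $R$ replications. Such a member is always simulated. Hence all but $T'+R|\mathcal B|=o(T)$ of the first $T$ iterations are regular.

By (EC.7), every incumbent in $[T',T]$ is lucky. At a regular iteration it therefore has at least $R$ replications. By Lemma EC.5 the winner has fewer, so the winner is not in $\mathcal B$. Together with (G2), this shows that at every regular $t$,

$$r_t(\tilde x_t)\ge R,\qquad\acute x_t\notin\mathcal B,\qquad V(\tilde x_t)\le\eta'+o_P(1).\tag{EC.8}$$

**(a)** Averaging over $t$ gives a deterministic $t_1\le T$ with $V(\tilde x_{t_1})\le\eta'+\gamma$ w.h.p. Both $\tilde x_{t_1}$ and $\hat x_T$ are $\mathcal F_T$-measurable members of $\mathcal D_T$, so their posterior variances at time $T$ are at most $M$. Hence

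$$y(\hat x_T)=m_T(\hat x_T)+O_P(1)\le m_T(\tilde x_{t_1})+O_P(1)=y(\tilde x_{t_1})+O_P(1).$$

Let $\kappa'\uparrow\kappa$ and $\gamma\downarrow0$, and use $V(x^*)\to-3/4$. This proves the upper bound. Theorem 3 supplies the lower bound.

**(b)** Since $\kappa>1$, we have $(\kappa^2+3)/4>\sqrt\kappa$. Choose $\kappa'\in(1,\kappa)$ and $\gamma$ so that

$$\Delta:=\frac{\kappa'^2+3}{4}-\gamma>\sqrt{\kappa+2\gamma}.$$

Now $\eta'=-3/4$, and $x^*\in\mathcal L(\kappa')\subseteq\mathcal D_{T'}$.

Let $t$ be regular. Compare $A(x)$ with the average of $A$ over $\mathcal D_t$. Lemmas EC.2(b), EC.5 and EC.6 give $\mathrm{sd}_tA(x)\le2g^{-2}$ for every $x$, so $|\hat A_t-A|\le2/g$ by (G3). Since $\acute x_t\notin\mathcal B$, Lemma EC.2(a) gives

$$m_t(\acute x_t)\ge A^*+B(\kappa'^2/4-\gamma)-2/g,\qquad\mathrm{sd}_t\,y(\acute x_t)\le\tau+o(1).$$

Combining this with (EC.8), (G3) and (EC.3),

$$m_t(\acute x_t)-m_t(\tilde x_t)\ge B(\Delta-o_P(1)),\qquad\bar s_t(\acute x_t)\le\tau+o(1).$$

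Let $E_t\in\mathcal F_t$ be the event that the computed CEI of every member of $\mathcal D_t\setminus\{\tilde x_t\}$ is at most $e^{-(\kappa+\gamma)\Lambda}$. The winner has the largest CEI and $B^2=2\tau^2\Lambda$. So by Lemma EC.1(a), $E_t$ holds at every regular iteration.

If $|s-\bar s|\le2g^{-7}$, Markov's inequality gives

$$\mathrm P\{\mu+sZ>g^{-5}\}\le2g^5\Psi(\mu,\bar s)+\mathrm P\{|Z|>g^2/4\}.$$

Let $F_t$ be the event that some $x\in\mathcal D_t$ has $y(\tilde x_t)-y(x)>g^{-5}$. Conditioning on $\mathcal F_t$ and summing over $\mathcal D_t$ gives, uniformly in $t\le T$,

$$\mathrm P(E_t\cap F_t)\le g^MT\big(2g^5e^{-(\kappa+\gamma)\Lambda}+2e^{-g^4/32}\big)=o(1).$$

So $E_t\cap F_t$ occurs for only $o_P(T)$ iterations. At a regular iteration with $\tilde x_t\ne x^*$, Lemma EC.4 and $x^*\in\mathcal D_t$ show that $F_t$ occurs. Hence the fraction of iterations $t\le T$ with $\tilde x_t\ne x^*$ tends to zero in probability.

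Averaging again gives a deterministic $t_1\le T$ with $\mathrm P\{\tilde x_{t_1}\ne x^*\}\to0$. The process $\pi_t=\mathrm P\{\tilde x_{t_1}\ne x^*\mid\mathcal F_t\}$, $t\ge t_1$, is a nonnegative martingale. By Doob's inequality, w.h.p. $\pi_t<1/2$ for all $t\ge t_1$, including $t>H$.

On that event, for each $x\ne\tilde x_{t_1}$, the difference $y(x)-y(\tilde x_{t_1})$ is negative with posterior probability below $1/2$. Its posterior is a nondegenerate normal, so its posterior mean is positive. Therefore, w.h.p., $\hat x_t=\tilde x_{t_1}=x^*$ for all $t\ge T$. □
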